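# High-dimensional Linear Discriminant Analysis with Incomplete Test Points: Optimality and the Limits of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Zhang showed that sparse linear discriminant analysis keeps its minimax rate $s\log p/n$ when a fixed fraction of the training entries is missing at random. In their theory the point to be classified is complete. We determine how far the theory extends when each coordinate of that point is missing independently with a probability $\epsilon$ bounded away from one. The benchmark is the oracle that sees the same coordinates. The classes are Gaussian, with a common well-conditioned covariance matrix and a signal-to-noise ratio of constant order.

On the parameter space of Cai and Zhang, with $p\ge n^\nu$ and $2\le s\le p^{1-\nu}$ for a fixed $\nu>0$, the minimax excess risk is of order $\min\{1,s\log p/n\}+\epsilon\min\{1,\sqrt{p/n}\}$. Thus sparsity of the discriminant direction no longer gives consistency when $p\ge n$ and $\epsilon>0$ is fixed. We then assume that the precision matrix has at most $d$ nonzero entries per row. For fixed $\epsilon\in(0,1)$, $s\geq2$ and $n^{1+\nu}\le p\le n^{1/\nu}$, the rate is $\min\{1,\sqrt{(s+d)\log p/n}+d^2\log p/n\}$. The term quadratic in $d$ is unavoidable even when the discriminant direction has a single nonzero entry. Both rates are attained by convex programming.

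## 1 Introduction

Missing values affect a classifier twice: when it is trained and when it is used. Consider a label $Y$, uniform on $\{-1,1\}$, and a vector $Z\sim N_p(\mu+Y\delta/2,\Sigma)$. Write
$$\theta=(\mu,\delta,\Sigma),\qquad \Omega=\Sigma^{-1},\qquad \beta=\Omega\delta,\qquad \Delta^2=\delta^\top\Omega\delta .$$
If $Z$ is fully observed, the optimal classifier is Fisher's rule $\operatorname{sgn}\beta^\top(Z-\mu)$.

Cai and Liu (2011) observed that a sparse $\beta$ can be estimated directly, without learning $\Omega$. Cai and Zhang (2019) turned this into an optimality theory. With $n$ training observations per class, the minimax excess risk is of order $s\log p/n$ for $\Delta$ of constant order, and gains a factor $e^{-(1/8+o(1))\Delta^2}$ as $\Delta$ grows. Their AdaLDA and ADAM rules attain these rates from complete and incomplete training samples respectively. Both rules need a complete test point.

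Reyero Lobo et al. (2024) drew attention to this restriction. For incomplete test points and known $\Sigma$, they proved an upper bound of order $\sqrt{p/n}$. As we recall, an earlier version of their paper also treated sparse means with diagonal $\Sigma$. Prediction from incomplete inputs has been studied for linear regression by Le Morvan et al. (2020) and Ayme et al. (2022), and for nonparametric classification by Sell et al. (2024). The sparse minimax results of Wang et al. (2019) and Risebrow and Berrett (2026) concern estimation of the complete-data regression coefficients. To our knowledge, it has not been determined what sparsity of $\beta$ achieves when the test point is incomplete and $\Sigma$ is unknown. This paper answers that question.

Each training entry is missing independently with a known probability $\epsilon_0$, possibly zero. Each coordinate of $Z$ is hidden independently with probability $\epsilon$. All missingness is independent of the values and labels. Let $H$ be the set of hidden coordinates and $O$ its complement. A classifier $\hat C$, possibly randomized, sees the training data, $O$ and $Z_O$. Its excess risk is
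$$\mathcal E_\theta(\hat C)=\mathbb P_\theta(\hat C\ne Y)-\mathbb E\,\Phi(-\Delta_O/2),\qquad \Delta_O^2=\delta_O^\top\Sigma_{OO}^{-1}\delta_O ,$$
where the probability includes the training data. The second term is the error of the oracle that knows $\theta$ and sees $Z_O$. The information lost with the hidden coordinates is therefore not charged to the classifier.

Fix $M\ge2$ and define
$$\mathcal G(s,d,b)=\Big\{\theta:\ \|\beta\|_0\le s,\ \max_j\|\Omega e_j\|_0\le d,\ M^{-1}I\preceq\Sigma\preceq MI,\ b\le\Delta\le3b\Big\}.$$
The choice $d=p$ gives the parameter space of Cai and Zhang. Put
$$\mathcal R(s,d)=\inf_{\hat C}\sup_{\theta\in\mathcal G(s,d,1)}\mathcal E_\theta(\hat C).$$
The bounds of Section 3 yield the following rates.

**Theorem 1.** *Fix $\nu\in(0,1/5]$. Let $\epsilon,\epsilon_0\in[0,1-\nu]$ and $2\le s\le p$, and let $n$ be sufficiently large. The following hold with constants depending only on $M$ and $\nu$.*

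1. *If $p\ge n^\nu$ and $s\le p^{1-\nu}$, then*
$$\mathcal R(s,p)\asymp\min\Big\{1,\frac{s\log p}n\Big\}+\epsilon\min\Big\{1,\sqrt{\frac pn}\Big\}.$$
2. *If $n^{1+\nu}\le p\le n^{1/\nu}$ and $\epsilon\ge\nu$, then for every $1\le d\le p$,*
$$\mathcal R(s,d)\asymp\min\Big\{1,\ \sqrt{\frac{(s+d)\log p}n}+\frac{d^2\log p}n\Big\}.$$

Part 1 locates the boundary of the existing theory. When $s\log p\le n\le p$, the rate $s\log p/n$ survives if and only if $\epsilon\lesssim s\log p/n$. By contrast, a constant fraction of the training entries may be missing.

Part 2 describes what structure in $\Omega$ can recover. In its range, consistency is possible exactly when $(s+d^2)\log p=o(n)$. For $s\le d$, the rate changes form at $d\asymp(n/\log p)^{1/3}$.

The quantity $d^2\log p/n$ is familiar from estimating an entire sparse precision matrix in squared spectral norm (Cai, Liu and Zhou, 2016). The direct approach was designed to avoid that cost, and incomplete test points bring it back. Lower bounds for matrix estimation do not imply this, because the oracle uses only one direction for each test point and a classifier need not estimate any parameter.

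Section 2 describes the oracle and a data-driven rule. Section 3 gives the upper bound, an example in which refitting a sparse rule on the observed coordinates is polynomially suboptimal, and the minimax lower bounds. Proofs are in Section 4.

## 2 Methodology

### 2.1 Notation and definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Submatrices are taken before inverses. The relation $\le$ between vectors or matrices is entrywise. We set $\operatorname{sgn}0=1$, $0/0=0$ and
$$L=\log(np)/n.$$
Unless stated otherwise, $\epsilon,\epsilon_0\le1-\nu$ and constants depend only on $M$ and $\nu$.

### 2.2 The oracle for an incomplete test point

Define $\gamma=\gamma(O)\in\mathbb R^p$ by $\gamma_O=\Sigma_{OO}^{-1}\delta_O$ and $\gamma_H=0$. This is the $\Sigma$-orthogonal projection of $\beta$ onto the vectors supported on $O$, and $\|\gamma\|_\Sigma=\Delta_O$. The log-likelihood ratio of $Z_O$ is $\ell=\gamma^\top(Z-\mu)$. Hence the oracle is $\operatorname{sgn}\ell$, and
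$$\mathcal E_\theta(\hat C)=\mathbb E\big[\,|\tanh(\ell/2)|\,1\{\hat C\ne\operatorname{sgn}\ell\}\big].\tag{1}$$

**Lemma 1.** *The vector $x=\delta-\Sigma\gamma$ is supported on $H$, and*
$$\gamma=\beta-\Omega x,\qquad x_H=\Omega_{HH}^{-1}\beta_H,\qquad \Delta^2-\Delta_O^2=\beta_H^\top\Omega_{HH}^{-1}\beta_H.$$

Two difficulties arise. The remaining signal $\Delta_O$ can be small, which makes the risk more sensitive to estimation error. Also, $x$ can be spread over many coordinates, so that errors from many columns of $\Omega$ accumulate. The next lemma limits how often both happen together.

**Lemma 2.** *Let $N_O=\sum_{i\in H}\min\{1,x_i^2/\Delta_O^2\}$. If $M^{-1}I\preceq\Sigma\preceq MI$, then $\mathbb EN_O\le2M^3\epsilon/(1-\epsilon)$.*

### 2.3 A data-driven classifier

Split each training sample in half. Estimate $\delta$ from the first halves and $\mu$ from the second halves, using coordinatewise averages of the observed entries (zero if there are none). Call the results $\hat\delta$ and $\hat\mu$.

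Next form $\lfloor n/4\rfloor$ disjoint pairs in the first half of one class. Let $V_t$ be the difference within pair $t$ divided by $\sqrt2$, with a coordinate set to zero unless it is observed in both members. Put $q=(1-\epsilon_0)^2$. Average the matrices $V_tV_t^\top$, then divide the diagonal by $q$ and the other entries by $q^2$. As in Loh and Wainwright (2012), this gives an unbiased estimator $\hat\Sigma$.

**Step 1 (Direct estimation).** Let $\lambda=C_0\sqrt L$, where $C_0=C_0(M,\nu)$ is sufficiently large. Solve
$$\min_w\|w\|_1\quad\text{subject to}\quad\|\hat\Sigma w-v\|_\infty\le\lambda .$$
Denote the solution by $\hat\beta$ for $v=\hat\delta$ and by $\tilde\omega_j$ for $v=e_j$. Use zero if a program is infeasible.

**Step 2 (Estimating $\Omega$).** Let $\hat\Omega$ minimize
$$\max_j\max\big\{\|\Theta e_j-\tilde\omega_j\|_1/\sqrt L,\ \|\Theta e_j-\tilde\omega_j\|^2/L\big\}$$
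over symmetric $\Theta$ with spectrum in $[M^{-1},M]$. In the *dense variant*, instead clip the eigenvalues of $\hat\Sigma$ to this interval and invert.

**Step 3 (Classification).** Given $H$, put $\hat\gamma=\hat\beta-\hat\Omega_{\cdot H}\hat\Omega_{HH}^{-1}\hat\beta_H$, which vanishes on $H$. Output $\hat C=\operatorname{sgn}\hat\gamma^\top(Z-\hat\mu)$.

**Remark 1.** The programs are convex and do not use $s$, $d$ or $\epsilon$. Their ingredients are known. Step 1 consists of the LPD estimator (Cai and Liu, 2011) and CLIME (Cai, Liu and Luo, 2011). Step 2 adapts the symmetrization of Sun and Zhang (2013).

## 3 Theoretical properties

### 3.1 Analysis of the classifier

**Theorem 2.** *For $n\ge8$ and $1\le s,d\le p$,*
$$\sup_{\theta\in\mathcal G(s,d,1)}\mathcal E_\theta(\hat C)\lesssim\min\{1,sL\}+\epsilon\min\big\{1,\sqrt{(s+d)L}+d^2L\big\}.$$
*For the dense variant, the bound is $\min\{1,sL\}+\epsilon\min\{1,\sqrt{sL+p/n}\}$.*

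**Remark 2.** An argument using only the spectral norm error of $\hat\Omega$ would give the term $d\sqrt L$. Lemma 2 reduces it to $\sqrt{dL}+d^2L$.

### 3.2 Refitting a sparse rule

A natural alternative is to rerun AdaLDA on the coordinates observed in each test point. This can fail even when $d$ is constant. Call a classifier *$k$-sparse* if it reads at most $k$ coordinates of $Z_O$. They may be chosen using $O$, the training data and even $\theta$, but not the values of $Z$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $d$ with $\epsilon(d-2)>1$. Put $D=d-2$ and $\alpha=\log(16/\epsilon)/\log(\epsilon D)$. There are $c,C>0$, depending only on $\epsilon$ and $d$, with the following property. If $k\ge1$ and $p\ge Ck^{\log D/\log(\epsilon D)}$, then for some $\theta\in\mathcal G(1,d,1)$ every $k$-sparse classifier has $\mathcal E_\theta\ge ck^{-\alpha}$.*

**Remark 3.** With complete training data, every extreme solution of the final AdaLDA program, and in particular a unique solution, has at most $2n$ nonzero entries. Otherwise its support would carry a null vector of the sample covariance matrix, and small moves in both directions along that vector would remain optimal.

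Refitting with such solutions therefore has worst-case excess risk at least $cn^{-\alpha}$ for suitable polynomial $p$. Here $\alpha\to0$ as $d\to\infty$. For every fixed $d$, Theorem 2 gives $O(\sqrt{\log n/n})$ on the same space.

**Remark 4.** The condition $\epsilon(d-2)>1$ is a percolation threshold. By Lemma 1, a nonzero coordinate of $\gamma$ lies in the support of $\beta$ or is joined to it through hidden vertices in the graph of $\Omega$. Counting paths gives
$$\mathbb E\|\gamma\|_0\le s\Big(1+\sum_{t\ge1}\epsilon^t(d-1)(d-2)^{t-1}\Big),$$
so sparsity is preserved on average when $\epsilon(d-2)<1$. Chandrasekher et al. (2020) used subcritical percolation in a related way, for imputation in regression.

### 3.3 Minimax lower bounds

The lower bounds hold for complete training data, and hence for every $\epsilon_0$.

**Theorem 4.** *Let $p\ge5$, $1\le s,d\le p$ and $k=\max\{s,d\}\ge2$. Uniformly in $b\ge1$,*
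$$\inf_{\hat C}\sup_{\theta\in\mathcal G(s,d,b)}\mathcal E_\theta(\hat C)\gtrsim\epsilon\min\Big\{1,\sqrt{\frac{k\log(ep/k)}n}\Big\}.$$
*If $s\ge2$, then also $\mathcal R(s,d)\gtrsim\min\{1,s\log(ep/s)/n\}$.*

The first bound does not decrease with $b$, so the exponential gain from a strong signal disappears. For $s=p$ the proof uses $\Sigma=I$. It thus shows that the order $\sqrt{p/n}$ of Reyero Lobo et al. is optimal for fixed $\epsilon\in(0,1)$ and $p\le n$, however well the classes are separated.

**Theorem 5.** *Let $\nu\in(0,1/5]$, $\nu\le\epsilon\le1-\nu$, $p\ge n^{1+\nu}$ and $2\le d\le p$. For sufficiently large $n$,*
$$\mathcal R(1,d)\gtrsim\min\{1,d^2\log n/n\}.$$

In the construction, $\beta$ is supported on the root of a known tree. When the root is hidden, $x$ spreads over a constant fraction of the leaves. Further variables are joined to the leaves by weak unknown edges, whose contributions to $\gamma$ add coherently. We exhibit a statistic that is correlated with the oracle but almost uncorrelated with every data-driven rule.

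**Remark 5.** We do not determine the sharp dependence of the quadratic term on $\epsilon$ as $\epsilon\to0$. For $p$ growing faster than every power of $n$, our bounds on this term differ by the factor $\log p/\log n$.

## 4 Proofs

Theorem 1 follows from Theorems 2, 4 and 5. In both parts, $L\asymp\log p/n$. For part 1, use the dense variant together with $s\log p\lesssim p$ and $\log(ep/s)\asymp\log p$. For part 2, use $\log n\asymp\log p$, and note that $\log(ep/k)\asymp\log p$ if $k\le n$, while $k\log(ep/k)\ge n$ if $k>n$.

### 4.1 Proofs of Lemmas 1 and 2

By the definition of $\gamma$, we have $x_O=0$ and $\gamma=\beta-\Omega x$. The equation $\gamma_H=0$ gives the formula for $x_H$. Since $\gamma^\top x=0$,
$$\Delta^2=(\Sigma\gamma+x)^\top\Omega(\Sigma\gamma+x)=\Delta_O^2+x^\top\Omega x.$$
This proves Lemma 1.

For Lemma 2, put $F_i(O)=\gamma_i(O)^2/\Delta_O^2$, so that $\sum_{i\in O}F_i(O)\le M$. For $i\in H$, let $v=\Sigma_{ii}-\Sigma_{iO}\Sigma_{OO}^{-1}\Sigma_{Oi}\in(0,M]$. Block inversion gives
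$$\gamma_i(O\cup\{i\})=x_i/v,\qquad\Delta^2_{O\cup\{i\}}=\Delta_O^2+x_i^2/v.$$
Therefore
$$F_i(O\cup\{i\})=\frac{x_i^2}{v^2\Delta_O^2+vx_i^2}\ge\frac1{2M^2}\min\{1,x_i^2/\Delta_O^2\}.$$
Hiding one more coordinate multiplies the probability of a pattern by $\epsilon/(1-\epsilon)$. Hence
$$\mathbb E\sum_{i\in H}F_i(O\cup\{i\})=\frac\epsilon{1-\epsilon}\,\mathbb E\sum_{i\in O}F_i(O)\le\frac{M\epsilon}{1-\epsilon}.\qquad\square$$

### 4.2 Proof of Theorem 2

We may assume $sL\le c$ for a small constant $c$. Write
$$E=\hat\Omega-\Omega,\qquad\eta_0=\|\hat\beta-\beta\|,\qquad\eta_1=\max_j\|Ee_j\|,\qquad\eta_2=\|E\|.$$
We always have $\eta_1\le\eta_2\le M$.

#### 4.2.1 An auxiliary lemma

**Lemma 3.** *With probability at least $1-C/n$, we have $\eta_0\lesssim\sqrt{sL}$, $\eta_1\lesssim\sqrt{dL}$ and $\eta_2\lesssim d\sqrt L$. For the dense variant, the last two bounds are replaced by $\eta_2\lesssim\sqrt{(p+\log n)/n}$.*

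*Proof.* Let $\mathcal A$ be the event that every coordinate is observed at least $\nu n/8$ times in each half-sample. A Chernoff bound gives $\mathbb P(\mathcal A)\ge1-1/n$. Conditionally on a missingness pattern in $\mathcal A$, the errors $\hat\delta-\delta$ and $\hat\mu-\mu$ are centered Gaussian with covariance $\preceq(C/n)I$. Indeed, a coordinatewise average with counts $n_j$ has variance at most $M\sum_ju_j^2/n_j$ in direction $u$.

For unit vectors $u,v$, the variable $u^\top\hat\Sigma v$ is the average of the independent terms
$$q^{-2}(u^\top V_t)(v^\top V_t)+(q^{-1}-q^{-2})\sum_ju_jv_jV_{tj}^2 .$$
These have bounded subexponential norm, because $V_t$ is conditionally Gaussian and $\sum_j|u_jv_j|\le1$. Bernstein's inequality gives
$$\mathbb P\big(|u^\top(\hat\Sigma-\Sigma)v|>C\sqrt{t/n}\big)\le2e^{-t},\qquad0<t\le n.\tag{2}$$

By union bounds, the following hold with probability $1-C/n$. First, $\beta$ and all $\Omega e_j$ are feasible in Step 1. Second, for each $k\in\{s,d\}$ with $kL\le c$, we have $|u^\top(\hat\Sigma-\Sigma)v|\lesssim\sqrt{kL}$ for all $k$-sparse unit $u,v$. The second statement uses a $1/4$-net on each support.

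Let $z$ be the error in a program whose target is $k$-sparse. Feasibility and minimality give $\|\hat\Sigma z\|_\infty\le2\lambda$ and $\|z\|_1\le2\sqrt k\|z\|$. Split $z$ into blocks of size $k$ in decreasing order of magnitude. Their Euclidean norms sum to at most $\|z\|+\|z\|_1/\sqrt k\le3\|z\|$. Consequently
$$\|z\|^2/(2M)\le z^\top\hat\Sigma z\le4\lambda\sqrt k\|z\|,$$
so $\|z\|\lesssim\sqrt{kL}$ and $\|z\|_1\lesssim k\sqrt L$. This bounds $\eta_0$.

If $dL\le c$, the objective in Step 2 is $O(d)$ at $\Omega$, and therefore also at $\hat\Omega$. The triangle inequality bounds $\eta_1$ and $\eta_2\le\max_j\|Ee_j\|_1$. If $dL>c$, these bounds are trivial.

For the dense variant, (2) and a net of the sphere give $\|\hat\Sigma-\Sigma\|\lesssim\sqrt{(p+\log n)/n}$ when $p\le cn$. Clipping at most doubles this error, and inversion multiplies it by at most $M^2$. The case $p>cn$ is trivial. $\square$

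#### 4.2.2 Main proof

Condition on the training data and $O$. Suppose $\hat\gamma\ne0$. Let $\varphi$ be the $\Sigma$-angle between $\hat\gamma$ and $\gamma$, and put $B=\hat\gamma^\top(\hat\mu-\mu)/\|\hat\gamma\|_\Sigma$. The error of $\hat C$ is
$$\tfrac12\sum_\pm\Phi\big(-\tfrac12\Delta_O\cos\varphi\pm B\big)\le\Phi\big(-\tfrac12\Delta_O\cos\varphi\big)+B^2.$$
Moreover, $1-\cos\varphi\le2\min\{1,\|\hat\gamma-\gamma\|_\Sigma^2/\Delta_O^2\}$. The conditional excess risk is thus at most
$$Cf(\|\hat\gamma-\gamma\|)+B^2,\qquad\text{where } f(t)=\min\{\Delta_O,t^2/\Delta_O\}\le t.$$
This also holds, with $B=0$, if $\hat\gamma=0$ or $\gamma=0$. Sample splitting gives $\mathbb E[B^21_{\mathcal A}]\lesssim1/n$.

The linear map $Pv=v-\hat\Omega_{\cdot H}\hat\Omega_{HH}^{-1}v_H$ has norm at most $1+M^2$. It fixes $\gamma$ and annihilates $\hat\Omega x$. By Lemma 1,
$$\hat\gamma-\gamma=P(\hat\beta-\gamma-\hat\Omega x)=P(\hat\beta-\beta-Ex).$$
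Write $x=x'+x''$, where $x'$ keeps the entries with $|x_i|>\Delta_O$. Since $\|x\|\lesssim1$, we have $\|x'\|_1\lesssim N_O$ and $\|x''\|^2\le\Delta_O^2N_O$. Using $\Delta_O\le3$,
$$f(\|\hat\gamma-\gamma\|)\lesssim f(\eta_0)+f(\eta_1\|x'\|_1)+f(\eta_2\|x''\|)\lesssim f(\eta_0)+(\eta_1+\eta_2^2)N_O.$$

By Lemma 1 and Markov's inequality,
$$\mathbb P(\Delta_O<\Delta/2)\le\mathbb P(M\|\beta_H\|^2>3\Delta^2/4)\le4M^2\epsilon/3 .$$
Hence the average of $f(\eta_0)$ over $O$ is $O(\eta_0^2+\epsilon\eta_0)$. Lemma 2 now bounds the average of $f(\|\hat\gamma-\gamma\|)$ by a constant times
$$\eta_0^2+\epsilon(\eta_0+\eta_1+\eta_2^2).$$
Apply Lemma 3 and $\eta_2\le M$. The exceptional events contribute $O(1/n)=O(sL)$. $\square$

### 4.3 Proof of Theorem 3

The following lemma is also used for Theorem 5.

**Lemma 4.** *Let $A\ge0$ be symmetric with zero diagonal, and suppose $Ah\le h/2$ for a positive vector $h$. For a vertex $o$, take $\mu=0$, $\Omega=I-A$ and $\beta=e_o$. Then*
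$$\tfrac23I\preceq\Sigma\preceq2I,\qquad1\le\Delta^2\le2,\qquad\Sigma\ge0,\qquad\Sigma h\le2h.$$
*If $o\in O$, then $\gamma=e_o$. If $o\in H$ and $j\in O$, then $\gamma_j$ is the total weight of the walks from $o$ to $j$ whose vertices before the last are all hidden. The weight of a walk is the product of its entries of $A$.*

*Proof.* The Schur test gives $\|A\|\le1/2$. Thus $\Sigma=\sum_{t\ge0}A^t$, and $\Delta^2=\Sigma_{oo}$. This proves the displayed bounds. By Lemma 1, $x=0$ if $o\in O$, and otherwise $\gamma_O=A_{OH}\sum_{t\ge0}A_{HH}^t\beta_H$. $\square$

Take a complete $D$-ary tree of depth $r$ with root $o$, and give each edge the weight $\rho=1/(4\sqrt D)$. Lemma 4 applies with $h_v=D^{(r-\operatorname{depth}(v))/2}$, and the resulting parameter lies in $\mathcal G(1,d,1)$. Choose the least $r$ with $(1-\epsilon)(\epsilon D)^r\ge4k$. Then $(\epsilon D)^r\asymp k$, and the tree has at most $2D^r\le p$ vertices. Leave the other coordinates isolated.

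Let $\Xi$ count the observed leaves whose ancestors are all hidden. Then $\mathbb E\Xi=(1-\epsilon)(\epsilon D)^r$. Grouping pairs of leaves by the depth of their last common ancestor gives
$$\mathbb E\Xi^2\le\mathbb E\Xi+\epsilon^{-1}(\mathbb E\Xi)^2\sum_{t\ge0}(\epsilon D)^{-t}.$$
By the Paley–Zygmund inequality, $\Xi\ge2k$ with probability bounded below. Each counted leaf has $\gamma_j\ge\rho^r$.

On this event, every $J\subset O$ with $|J|\le k$ satisfies
$$\Delta_O^2-\Delta_J^2=\|\gamma(O)-\gamma(J)\|_\Sigma^2\ge\tfrac23k\rho^{2r}\asymp(\epsilon/16)^r\asymp k^{-\alpha}.$$
A rule that reads only $Z_J$ has conditional error at least $\Phi(-\Delta_J/2)$. Since $\Delta_J\le\Delta_O\le\sqrt2$, this exceeds $\Phi(-\Delta_O/2)$ by at least $c(\Delta_O^2-\Delta_J^2)$. $\square$

### 4.4 Proof of Theorem 4

The next lemma is a version of the wedge argument used by Azizyan et al. (2013) and Cai and Zhang (2019).

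**Lemma 5.** *Let $e_v(C)$ be the excess risk of a fixed rule $C$ for the classes $N(\pm v/2,I)$. If $v,v'$ have norms at most $2$ and form an angle $\varphi\le\pi/2$, then $e_v(C)+e_{v'}(C)\gtrsim\min\{\|v\|,\|v'\|\}\varphi^2$.*

*Proof.* By (1), for a standard Gaussian vector $G$,
$$e_v(C)=e^{-\|v\|^2/8}\,\mathbb E\big[|\sinh(v^\top G/2)|\,1\{C(G)\ne\operatorname{sgn}v^\top G\}\big].$$
On the double wedge where $v^\top G$ and $v'^\top G$ have opposite signs, $C$ disagrees with one of them. Restrict to the middle half of this wedge, and require the projection of $G$ onto $\operatorname{span}(v,v')$ to have norm at least one. This region has probability of order $\varphi$. On it, both $|v^\top G|/\|v\|$ and $|v'^\top G|/\|v'\|$ are at least $\sin(\varphi/4)$. $\square$

Let $l=\min\{k-1,\lfloor(p-1)/4\rfloor\}\asymp k$. The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides $J$ subsets of $\{2,\dots,p\}$ of size $l$, with $|S\setminus S'|\ge l/4$ for distinct members and $\log J\gtrsim l\log(ep/l)$. We may assume $J\ge4$, since four disjoint sets are available. Put
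$$\tau^2=c\min\{1,l\log(ep/l)/n\},\qquad u_S=\tau1_S/\sqrt l,\qquad\mu=0,\qquad\delta=be_1+u_S,$$
where $c\le1/4$ is small. Choose the covariance as follows.

- If $k=s$, take $\Sigma=I$. Then $\beta=\delta$ is $s$-sparse.
- Otherwise take $\Sigma=I+(e_1u_S^\top+u_Se_1^\top)/b$. Then $\beta=be_1$, $\Delta=b$, and $\Omega$ differs from $I$ only on a block of size $l+1\le d$.

All these parameters belong to $\mathcal G(s,d,b)$. Their covariances have spectra in $[1/2,3/2]$ and differ by $O(\tau)$ in Frobenius norm, and their means differ by $O(\tau)$. The pairwise Kullback–Leibler divergences of the training samples are therefore at most $Cn\tau^2\le\frac1{16}\log(J-1)$. Under this condition, every procedure for identifying $S$ has maximal error probability at least $1/4$ (Tsybakov, 2009, Theorem 2.5).

Fix $S\ne S'$. With probability at least $\nu^2/4$, the set $O$ contains at least $\nu l/8$ elements of each of $S\setminus S'$ and $S'\setminus S$. This event is independent of whether $1\in H$.

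On this event, if $1\in H$, then $\Sigma_{OO}=I$ under both parameters. The two vectors $\delta_O$ have norms of order $\tau$, and their angle satisfies $\sin\varphi\ge\sqrt{\nu/8}$. By Lemma 5, the two excess risks of any fixed rule, averaged over $O$, sum to at least $c'\epsilon\tau$. A trained rule can therefore have excess risk below $c'\epsilon\tau/2$ for at most one $S$. The testing bound proves the first claim.

For the second claim, use the construction with $k$ replaced by $s$ and $b=1$, and consider $1\in O$. The vectors $\delta_O$ now have norms in $[1,2]$ and satisfy $\sin\varphi\gtrsim\tau$. The same argument gives a lower bound of order $\tau^2$. $\square$

### 4.5 Proof of Theorem 5

If $d\le n^{0.32}$, then $d^2\log n/n\lesssim\sqrt{d/n}$ and Theorem 4 applies. By monotonicity in $d$, we may therefore assume
$$n^{0.32}\le d\le\sqrt{n/\log n}.$$
Call a quantity *negligible* if it is $O(n^{-t})$ for every fixed $t$.

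#### 4.5.1 Construction of the parameters

Let $D$ and $k$ be the largest powers of two with $3D^4\le n^{1+\nu}$ and $8k\le d$. Set
$$m=D^4,\qquad K=m/k,\qquad N=2n+1,\qquad c_0=\nu/100,\qquad a^2=\frac{c_0\log n}N,\qquad\tau=ka.$$
For large $n$,
$$m\asymp n^{1+\nu},\qquad N\le m,\qquad n^{0.3}\le k\le D^3,\qquad m^{-1/2}\le a,\qquad6ka\le1/4.$$
Since $\tau^2\asymp d^2\log n/n$, it suffices to prove a lower bound of order $\tau^2$.

Take the $D$-ary tree of depth four, with root $o$ and edge weight $\rho=1/(4\sqrt D)$. Partition its set $T$ of $m$ leaves into sets $T_1,\dots,T_k$ of size $K$, keeping siblings together. Add a set $U$ of $m$ further vertices. At most $3m\le p$ coordinates are used. The others are independent standard Gaussian noise and can be absorbed into the randomization of the classifier.

Each $j\in U$ has a sign $\sigma_j$ and selects one leaf $g_{jr}\in T_r$ for every $r\le k$. It is joined to each selected leaf with weight $\sigma_ja$. Let $\deg(i)$ be the number of times leaf $i$ is selected. Call $g$ *admissible* if $\deg(i)\le6k$ for all $i$, and call a leaf *full* if equality holds.

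For admissible $g$, let $A$ be the weighted adjacency matrix, and take $\mu=0$, $\Omega=I-A$ and $\beta=e_o$. Changing $\sigma_j$ only reverses the sign of coordinate $j$. For $\sigma\equiv1$, Lemma 4 applies with $h_v=D^{(4-\operatorname{depth}(v))/2}$ on the tree and $h=1$ on $U$. Each row of $\Omega$ has at most $\max\{D,6k\}+2\le d$ nonzero entries. So all these parameters lie in $\mathcal G(1,d,1)$.

For $\sigma\equiv1$, $v\in T\cup U$, $i\in T$ and $j\in U$, we have
$$0\le\delta_v\le\frac2{\sqrt m},\qquad1\le\Sigma_{vv}\le1+Cn^{-1/4},\qquad0\le\Sigma_{ij}\le2a,\qquad\sum_{i\in T}\Sigma_{ij}\le2.\tag{3}$$
The first, third and fourth bounds follow from $\Sigma h\le2h$, using $h_o=\sqrt m$, $\Sigma=I+\Sigma A$ and $Ae_j\le ah$. The second follows from $\Sigma=I+A+A\Sigma A$ and $\|Ae_v\|^2\le\rho^2+6ka^2$. All four remain valid if an edge between $T$ and $U$ is deleted.

#### 4.5.2 The prior

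Given its label $y$, an observation has density
$$\mathcal Z(g)^{-1}\exp\big(-\tfrac12z^\top\Omega z+\tfrac12yz_o\big).$$
The normalizing constant depends on neither $y$ nor $\sigma$. Choose $\sigma$ uniformly. Independently, choose an admissible $g$ with probability proportional to $\mathcal Z(g)^N$. Weighting by a partition function is the planting device used for random constraint satisfaction problems (see Achlioptas and Coja-Oghlan, 2008). Expectations below include this prior.

Let $X$ be the matrix whose $N$ rows are the training observations and the complete test point $Z$. Let $y$ be the vector of all $N$ labels, and put $t_{ji}=a\langle X_{\cdot j},X_{\cdot i}\rangle$. The normalizing constants cancel, so the posterior given $(X,y)$ is proportional to
$$1\{g\text{ admissible}\}\prod_{j\in U}\prod_{r=1}^k\exp(\sigma_jt_{j,g_{jr}}).\tag{4}$$
Only admissibility couples the different $j$. The next lemma shows that this constraint is almost never active.

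**Lemma 6.** *The prior probability that some leaf is full is negligible.*

*Proof.* Take $\sigma\equiv1$ and condition on all selections except $g_{jr}$. A superscript $\circ$ refers to the model with that edge deleted. For a leaf $i\in T_r$ that is not already full, the conditional probability of $g_{jr}=i$ is proportional to $(\mathbb Ee^{aV_iV_j})^N$, where $V\sim N(\delta^\circ/2,\Sigma^\circ)$.

By (3), $V_iV_j$ has mean $\Sigma^\circ_{ij}+O(1/m)$, variance $1+O(n^{-1/4})$ and bounded subexponential norm. Since $Na^3=o(1)$ and $Na/m=o(1)$, a cumulant expansion gives, uniformly,
$$N\log\mathbb Ee^{aV_iV_j}=Na\Sigma_{ij}^\circ+Na^2/2+o(1).\tag{5}$$
At most $K/6$ leaves of $T_r$ are full, and $0\le Na\Sigma^\circ_{ij}\le2c_0\log n$. Thus each conditional probability is at most $2n^{2c_0}/K$.

Let $\mathcal B$ be the event that two vertices of $U$ share more than $\sqrt k$ leaves. We have $k/K=k^2/m\lesssim n^{-\nu}$. Applying the conditional bound to one selection at a time gives
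$$\mathbb P(\mathcal B)\le m^2(2kn^{2c_0}/K)^{\sqrt k}\le m^22^{-\sqrt k},$$
which is negligible.

We now sharpen the conditional bound. Suppose that, after the deletion, $j$ shares at most $\sqrt k$ leaves with every other vertex of $U$. Let $S$ be its set of neighbors. This set misses $T_r$ and contains no two siblings. Hence
$$A^\circ1_S\le ka\,e_j+(a\sqrt k+D^{-1})h.$$
For $i\in T_r$, two applications of $\Sigma^\circ=I+\Sigma^\circ A^\circ$ give
$$\Sigma_{ij}^\circ=a(\Sigma^\circ1_S)_i=a(\Sigma^\circ A^\circ1_S)_i\le2a(ka^2+a\sqrt k+D^{-1})=o(a/\log n).$$
By (5), each conditional probability is then at most $2/K$.

For $i\in T_r$ and an integer $t\ge1$, it follows that
$$\begin{aligned}t\,\mathbb P(\deg(i)\ge t)&\le\sum_{j\in U}\mathbb P\big(g_{jr}=i\text{ and at least }t-1\text{ other vertices select }i\big)\\&\le2k\,\mathbb P(\deg(i)\ge t-1)+m\,\mathbb P(\mathcal B).\end{aligned}$$
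Iterating over $4k<t\le6k$ yields $\mathbb P(\deg(i)\ge6k)\le2^{-2k}+2m\mathbb P(\mathcal B)$. A union bound over the leaves completes the proof. $\square$

#### 4.5.3 A statistic that no classifier can predict

Define
$$\xi_j=\sigma_j(\Omega Z)_j=\sigma_jZ_j-a\sum_{r=1}^kZ_{g_{jr}},\qquad W=\frac1{\sqrt m}\sum_{j\in U}\xi_j .$$
Given $\theta$, $y$ and all entries of $X$ except $Z_j$, the variable $\xi_j$ is standard normal.

**Lemma 7.** *Uniformly over all classifiers, $\mathbb E[\hat CW]=o(\tau)$.*

*Proof.* Let $Q_j$ be the law of $(\sigma_j,g_{j1},\dots,g_{jk})$ proportional to the $j$th factor in (4). Let $w_j$ be the $Q_j$-average of $\xi_j$ with $X$ held fixed. It depends only on the columns of $X$ indexed by $T\cup\{j\}$.

Condition on $(X,y)$ and on the signs and selections of the other vertices of $U$. Unless those selections already fill a leaf, $Q_j$ is the exact conditional law. Also $|\xi_j|,|w_j|\le2\|Z\|_\infty$, and every fixed moment of $\|Z\|_\infty$ is polynomially bounded in $n$. By Lemma 6 and the Cauchy–Schwarz inequality,
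$$\mathbb E[\hat C(\xi_j-w_j)]\quad\text{and}\quad\mathbb E[w_l(\xi_j-w_j)]$$
are negligible. The first assertion uses the independence of $O$ and the classifier's randomization from everything else.

For $l\ne j$, the variable $w_l$ does not involve $Z_j$, so $\mathbb E[w_l\xi_j]=0$. Hence $\mathbb E[w_lw_j]$ is negligible. Another application of Cauchy–Schwarz gives
$$|\mathbb E[\hat CW]|\le\max_j(\mathbb Ew_j^2)^{1/2}+o(\tau).\tag{6}$$

The $Q_j$-mean of $\sigma_j$ is $\pi_j=\tanh(\Lambda(t_{j\cdot})/2)$, where
$$\Lambda(t)=\sum_{r=1}^k\Big(\log\sum_{i\in T_r}e^{t_i}-\log\sum_{i\in T_r}e^{-t_i}\Big).$$
Jensen's inequality and the same use of Lemma 6 give
$$\mathbb Ew_j^2\le2\,\mathbb E[\pi_j^2Z_j^2]+2\,\mathbb E\Big(a\sum_rZ_{g_{jr}}\Big)^2+o(\tau^2).$$
By (3) and $\Sigma\preceq2I$, the second expectation is at most $3ka^2=o(\tau^2)$. It remains to bound the first.

Fix $\theta$ and $y$. By symmetry we may take $\sigma\equiv1$. Condition on the column $v=X_{\cdot j}$. The event $\|v\|^2>4N$ has exponentially small probability and contributes negligibly, so assume $\|v\|^2\le4N$. Then $t_{j\cdot}=u+G$, where $G$ is centered Gaussian with covariance $\preceq8Na^2I$, and
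$$u_i=a\Big[\tfrac12(\delta_i-\kappa_i\delta_j)\langle v,y\rangle+\kappa_i\|v\|^2\Big],\qquad\kappa_i=\Sigma_{ij}/\Sigma_{jj}.$$
By (3), $|\langle v,y\rangle|\le2N$ and $m^{-1/2}\le a$,
$$\|u\|_\infty\le10Na^2,\qquad\|u\|_1\le a\sqrt m\,|\langle v,y\rangle|+8aN.$$

Let $\bar t_r$ denote the average of $t$ over $T_r$. For $i\in T_r$, the arithmetic–geometric mean inequality gives
$$0\le\partial_i\Lambda(t)\le K^{-1}\big(e^{t_i-\bar t_r}+e^{\bar t_r-t_i}\big).$$
At $t=\zeta u+G$ with $0\le\zeta\le1$, the variable $t_i-\bar t_r$ is Gaussian, with mean at most $20Na^2$ in absolute value and variance at most $8Na^2$. Thus
$$\mathbb E\big[\partial_i\Lambda(\zeta u+G)^2\mid v\big]\le4n^{56c_0}/K^2 .$$

Since $\Lambda$ is odd, $\Lambda(G)$ has mean zero. Integrating in $\zeta$ bounds the absolute mean of $\Lambda(u+G)$ by $2n^{28c_0}\|u\|_1/K$. The Gaussian Poincaré inequality bounds its variance by $32Na^2m\,n^{56c_0}/K^2$. Therefore
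$$\mathbb E[\pi_j^2\mid v]\lesssim n^{56c_0}K^{-2}a^2\big(Nm+m\langle v,y\rangle^2+N^2\big).$$

The Gaussian variable $\langle v,y\rangle$ has variance at most $2N$ and mean at most $N/\sqrt m\le\sqrt N$. As $Z_j=v_N$, we get $\mathbb E[\langle v,y\rangle^2Z_j^2]\lesssim N$. Up to a negligible term,
$$\mathbb E[\pi_j^2Z_j^2]\lesssim n^{56c_0}\frac{a^2Nm}{K^2}=n^{56c_0}\frac Nm\,\tau^2\lesssim n^{56c_0-\nu}\tau^2=o(\tau^2).$$
The lemma follows from (6). $\square$

#### 4.5.4 Main proof

We show that the oracle is correlated with $W$, and then that any rule with small excess risk must be correlated with it too.

Given $(\theta,O,Y)$, the pair $(W,\ell)$ is jointly Gaussian. Because $\beta_U=0$ and $\Omega_{UU}=I$,
$$W\sim N(0,1),\qquad\ell\sim N(Y\Delta_O^2/2,\Delta_O^2),\qquad\chi:=\operatorname{Cov}(W,\ell)=\frac1{\sqrt m}\sum_{j\in U}\sigma_j\gamma_j .$$
The products $\sigma_j\gamma_j$ do not depend on $\sigma$, and they are nonnegative by Lemma 4.

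There are $mk$ paths that descend from $o$ to a leaf and then cross to $U$. Each has weight $\rho^4a=a/(256\sqrt m)$. With probability $\epsilon^5(1-\epsilon)$, its five tree vertices are hidden and its endpoint is observed. By Lemma 4,
$$\mathbb E\chi\ge\epsilon^5(1-\epsilon)\tau/256.$$
If $\Delta_O>0$, Gaussian integration by parts gives
$$\mathbb E[W\operatorname{sgn}\ell\mid\theta,O,Y]=2\chi\,\Phi'(\Delta_O/2)/\Delta_O .$$
If $\Delta_O=0$, both $\chi$ and this conditional expectation vanish. Since $\Delta_O\le\sqrt2$, we conclude that
$$\mathbb E[W\operatorname{sgn}\ell]\ge c_1\tau.\tag{7}$$

Next, $\Delta_O\ge c_2>0$ outside an event of negligible probability. Indeed, $\Delta_O\ge1$ if $o\in O$. Otherwise each observed child of the root has $\gamma_v\ge\rho$, and at least $\nu D/2$ children are observed with probability $1-e^{-cD}$.

Let $\mathcal D=\{\hat C\ne\operatorname{sgn}\ell\}$, and let $\bar{\mathcal E}$ be the prior average of $\mathcal E_\theta(\hat C)$. For every $t>0$,
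$$|W|1_{\mathcal D}\le|W|\,1\{|\ell|\le t|W|\}+tW^2+t^{-1}\min\{|\ell|,1\}1_{\mathcal D}.\tag{8}$$
The second term has expectation $t$. By (1), the third has expectation at most $C\bar{\mathcal E}/t$.

For the first term, condition on $(\theta,O,Y)$ with $\Delta_O\ge c_2$. Write $W=W'+(\chi/\Delta_O^2)\ell$. Then $W'$ is independent of $\ell$ and has bounded second moment, and $|\chi|/\Delta_O^2\le1/c_2$. For $t\le c_2/2$, the event $|\ell|\le t|W|$ implies $|W|\le2|W'|$ and $|\ell|\le2t|W'|$. The density of $\ell$ is bounded, so the first term has conditional expectation at most $Ct$. The event $\Delta_O<c_2$ contributes negligibly.

Combining (7), Lemma 7 and (8), we obtain
$$c_1\tau\le\mathbb E[\hat CW]+2\,\mathbb E[|W|1_{\mathcal D}]\le o(\tau)+Ct+C\bar{\mathcal E}/t.$$
Take $t=c_3\tau$ with $c_3$ a sufficiently small constant. Then $\bar{\mathcal E}\gtrsim\tau^2\asymp d^2\log n/n$. The prior is supported on $\mathcal G(1,d,1)$, so the theorem follows. $\square$
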